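# Convex Polynomial Lifts of Spectrahedra and of Positively Curved Convex Bodies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sets defined by SOS-convex polynomial inequalities are projections of spectrahedra. We study the opposite question: which spectrahedra, and which other convex sets, are projections of sets defined by convex polynomial inequalities? We show that a spectrahedron is such a projection if and only if it is already defined by convex quadratic inequalities in its own variables. The obstruction is local, so it applies to bounded sets. A parity argument forces the tangent hyperplane at a regular boundary point to support all nonsingular real zeros of the irreducible local equation. For a compact convex body with regular and positively curved boundary, we prove that this condition is also sufficient, and that the body is then a projection of a finite intersection of ellipsoids. The same construction applies to the polar of a compact spectrahedron whose monic pencil has corank one on the boundary.

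**Key words.** Convex polynomials, SOS-convex polynomials, semidefinite programming, extended formulations, convex quadratic constraints.

## 1 Introduction

Auxiliary variables can change the class to which a convex optimization problem belongs. Convex quadratic constraints can be expressed by second-order cones [3], and SOS-convex constraints by linear matrix inequalities [8]. Jeyakumar and Li [10] use the latter fact to include SOS-convex programs in a wider model, the minimization of an SOS-convex polynomial over a spectrahedron. They show that this model is strictly wider by means of the region above one branch of a hyperbola [10, Example 3.2]. A finite infimum over that region need not be attained, whereas convex polynomial programs attain their finite infima [2].

This argument concerns behaviour at infinity. It says nothing about a bounded part of the same region, or about any compact spectrahedron. We therefore ask *which semidefinite programs become convex polynomial programs when auxiliary variables are allowed*. To our knowledge this question has not been studied.

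The closest earlier work concerns conic lifts. Fawzi [5], Averkov [1] and Saunderson [13] obtain obstructions from the facial structure of a convex set. In the other direction, Helton and Nie [7, 8] construct semidefinite lifts of compact convex semialgebraic sets with smooth, positively curved boundary. Scheiderer shows that second-order cones suffice for such sets [15], and for all closed convex semialgebraic sets in the plane [14]. For convex polynomial lifts, faces and curvature do not decide the matter. The answer depends on real zeros of the boundary equation that may lie far from the set.

The paper has three main results.

First, we prove that if a set has a convex polynomial lift, then the tangent hyperplane at each regular boundary point supports all nonsingular real zeros of the irreducible equation at that point. We deduce that a spectrahedron has such a lift, of any degree and with any number of variables, only if it is defined by convex quadratic inequalities without auxiliary variables. Fractional objectives with an affine denominator are excluded as well, unless they are polynomials.

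Second, we give a construction of convex quadratic lifts. It shows that primal and dual sets behave in opposite ways. Suppose that a compact spectrahedron in dimension at least two has a monic pencil of corank one on the boundary. Then it has no convex polynomial lift unless it is an ellipsoid, but its polar is always a projection of a finite intersection of ellipsoids.

Third, we show that the support condition characterizes liftability near generic boundary points, and globally for compact bodies with regular, positively curved boundary. In these cases convex, SOS-convex and convex quadratic constraints have the same expressive power. For regular boundaries, this determines exactly when the second-order cones of [15] can be replaced by convex quadratic constraints. We do not claim a global characterization for arbitrary sets with singular or flat boundary points, and we show that the equivalence can fail when the curvature vanishes.

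Section 2 fixes notation. Section 3 proves the obstruction and applies it to semidefinite and fractional programs. Section 4 constructs quadratic lifts. Section 5 gives the characterizations, and the Appendix treats an example with vanishing curvature.

## 2 Preliminaries on Lifts and Real Hypersurfaces

A polynomial is called convex if it is convex on the whole space. It is SOS-convex if its Hessian equals $H(x)H(x)^T$ for a polynomial matrix $H$. Quadratic polynomials include affine ones. For symmetric $m\times m$ matrices $F_0,\dots,F_n$, we write $\hat F(x)=\sum_{i=1}^n x_iF_i$ and $F(x)=F_0+\hat F(x)$. The set $\{x:F(x)\succeq0\}$ is a *spectrahedron*.

**Definition 2.1. (Lifts)** *A set $K\subset\mathbb R^n$ has a convex polynomial lift if*
$$K=\{x:\exists u\in\mathbb R^l,\ g_i(x,u)\le0,\ i=1,\dots,r\}$$
*for some convex polynomials $g_i$. The lift is SOS-convex, convex quadratic or ellipsoidal if all $g_i$ are SOS-convex, convex quadratic or strictly convex quadratic, respectively.*

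For an irreducible $p\in\mathbb R[x]$, let
$$V(p)=\{x\in\mathbb R^n:p(x)=0,\ \nabla p(x)\ne0\},\qquad \ell_y(x)=\nabla p(y)^T(x-y)\quad(y\in V(p)).$$
We say that the *curvature is positive* at $y$ if $w^T\nabla^2p(y)w<0$ for all nonzero $w\perp\nabla p(y)$.

The common real zeros of two coprime polynomials form a set of dimension at most $n-2$, and so do the singular real zeros of a squarefree polynomial. In particular, a polynomial that vanishes on a nonempty open subset of the manifold $V(p)$ is a multiple of $p$.

**Definition 2.2. (Regular Boundary Points)** *A point $y$ is a regular boundary point of a convex set $K$, with equation $p$, if $p$ is irreducible, $y\in V(p)$, and $K$ coincides with $\{p\ge0\}$ near $y$.*

Such a $p$ exists whenever $K$ is defined near $y\in\partial K$ by one polynomial inequality with nonzero gradient. It is unique up to a positive factor, and $\ell_y\ge0$ on $K$ by convexity. If $n\ge2$ and all boundary points of a compact convex body are regular, then one $p$ serves for all of them, because the boundary is connected.

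We shall use the elementary fact that a compact subset of an open convex set $\Omega$, in a finite-dimensional space, lies in the convex hull of finitely many points of $\Omega$. We also need two published results.

**Lemma 2.1.** [2] *A convex polynomial that is bounded below on a nonempty set defined by finitely many convex polynomial inequalities attains its infimum there.*

Applying this to $\|x-a\|^2$ shows that every set with a convex polynomial lift is closed.

**Lemma 2.2.** (Krivine–Stengle; see [4, Section 4.4]) *If a polynomial $h$ is nonnegative at all real zeros of $p$, then $s_1h\equiv h^{2j}+s_2\pmod p$ for some integer $j\ge0$ and some sums of squares $s_1,s_2$.*

## 3 Convex Polynomial Reformulations of Semidefinite Programs

Let $f$ be SOS-convex and let $g_0,\dots,g_r$ be convex polynomials. Consider the problems
$$(P)\quad\inf_x\{f(x):F(x)\succeq0\},\qquad\qquad(Q)\quad\inf_{x,u}\{g_0(x,u):g_i(x,u)\le0,\ i=1,\dots,r\}.$$
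We call $(Q)$ an *exact reformulation* of $(P)$ if, for every $c\in\mathbb R^n$, the optimal values agree after $c^Tx$ is added to both objectives. The *value function* $\varphi(x)$ of $(Q)$ is the infimum over $u$ with $x$ fixed. By Lemma 2.1, its epigraph has a convex polynomial lift.

The following example shows the configuration that obstructs a reformulation.

**Example 3.1. (A Truncated Hyperbola)** Let $K=\{x\in[0,2]^2:x_1x_2\ge1\}$. This spectrahedron is compact, so attainment gives no information about it. The point $y=(1,1)$ is regular, with equation $p=x_1x_2-1$. The function $\ell_y=x_1+x_2-2$ is negative at $(-1,-1)\in V(p)$. Theorem 3.1 below shows that this alone rules out a convex polynomial lift of $K$.

The proof rests on the next lemma. It uses the classical fact that real embeddings extend to field extensions of odd degree.

**Lemma 3.1. (Conjugates of Minimizers)** *Let $K$ have a convex polynomial lift with coefficients in a subfield $k\subset\mathbb R$. Let $c\in\mathbb R^n$, and let $y$ minimize $c^Tx$ over $K$. Then $c^T\sigma(y)\ge c^Ty$ for every field embedding $\sigma:k(y)\to\mathbb R$ that fixes $k$.*

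*Proof.* Write $z=(x,u)$, $\pi z=x$ and $\mu=c^Ty$. Choose a feasible $z^*$ with $\pi z^*=y$. Let $I$ be an inclusion-minimal index set such that $c^T\pi z\ge\mu$ on
$$G_I=\{z:g_i(z)\le0,\ i\in I\}.$$
The convex set $Z=\{z\in G_I:c^T\pi z=\mu\}$ contains $z^*$. Every $g_i$ with $i\in I$ vanishes on $Z$. Otherwise some point of $Z$ would be a local, hence global, minimizer over $G_{I\setminus\{i\}}$, contrary to minimality.

Let $W=\{w:w^T\nabla g_i\equiv0,\ i\in I\}$. This subspace is defined by linear equations over $k$. Since $z^*+W\subset G_I$, the function $c^T\pi$ vanishes on $W$, so $z^*+W\subset Z$. Conversely, if $z\in Z$, then each $g_i$ with $i\in I$ vanishes on $[z^*,z]$, hence on $z^*+\mathbb R(z-z^*)$. A finite convex function that is constant on a line is constant on every parallel line [12, Section 8]. Thus $Z=z^*+W$.

Choose matrices $A,B$ over $k$ with $A$ surjective, $\ker A=W$ and $\ker B=\pi W$. We can write
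$$g_i=h_i\circ A\quad(i\in I),\qquad B\pi=B'A,\qquad c^T=b^TB,$$
where $h_i$ and $B'$ have coefficients in $k$, and $b$ is a real vector. Consider the system
$$h_i(\xi)=0\quad(i\in I),\qquad B'\xi=By.\tag{3.1}$$
Any real solution has the form $Az$ with $z\in Z$. Hence $a=Az^*$ is its only real solution.

The coefficients of (3.1) lie in $E=k(By)\subset k(y)$. By Tarski's transfer principle [4], the system has a solution in the real closed field of real numbers algebraic over $E$. Therefore $E(a)$ is a finite extension of $E$. Let $\chi$ be the minimal polynomial of a primitive element. Distinct real roots of $\chi$ give distinct $E$-embeddings $E(a)\to\mathbb R$, and so distinct real solutions of (3.1). Thus $\chi$ has exactly one real root. This root is simple, so $\deg\chi$ is odd.

The polynomial obtained by applying $\sigma$ to the coefficients of $\chi$ therefore has a real root. Hence $\sigma|_E$ extends to an embedding $\tau:E(a)\to\mathbb R$. We have $h_i(\tau a)=0$ for $i\in I$, and $B'\tau a=B\sigma(y)$. Writing $\tau a=Az$, we obtain $z\in G_I$ and
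$$\mu\le c^T\pi z=b^TB'\tau a=c^T\sigma(y).\qquad\square$$

**Theorem 3.1. (Support Condition)** *Let $K$ have a convex polynomial lift, and let $y$ be a regular boundary point of $K$ with equation $p$. Then $\ell_y\ge0$ on all of $V(p)$.*

*Proof.* Let $k$ be the countable field generated by the coefficients of $p$ and of the lift. Call a point of $V(p)$ generic if every polynomial over $k$ that vanishes there is a multiple of $p$. The remaining points form a countable union of closed, nowhere dense subsets of $V(p)$. So generic points are dense, by Baire's theorem.

All points of $V(p)$ near $y$ are regular boundary points of $K$. By continuity, it suffices to prove $\ell_y(x)\ge0$ when $x$ and $y$ are both generic. Then $k(x)$ and $k(y)$ are both isomorphic to the fraction field of $k[X]/(p)$, so there is a $k$-embedding $\sigma$ with $\sigma(y)=x$. Apply Lemma 3.1 with $c=\nabla p(y)$. $\square$

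We now combine this with the real-zero property of spectrahedra [9].

**Theorem 3.2. (Spectrahedra with Convex Polynomial Lifts)** *Let $K$ be a spectrahedron.*

(i) *Let $y$ be a regular boundary point of $K$ with equation $p$. If $K$ coincides near $y$ with a set that has a convex polynomial lift, then $p$ is concave and $\deg p\le2$.*

(ii) *The set $K$ has a convex polynomial lift if and only if it is defined by finitely many convex quadratic inequalities in $x$.*

*Proof.* The empty set is trivial. Passing to the affine hull and translating, we may assume that $0\in\operatorname{int}K$. After removing the common kernel of the $F_i$ and applying a congruence, we may also assume that $F_0=I$. Then $\det F$ is positive on $\operatorname{int}K$ and zero on $\partial K$.

(i) The polynomial $p$ divides $\det F$, so it is positive on $\operatorname{int}K$. Normalize $p(0)=1$ and put $d=\deg p$. The homogenization of $p$ divides $\det(sI+\hat F(x))$. Hence
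$$s^dp(x/s)=\prod_{i=1}^d(s-\lambda_i(x)),\qquad\lambda_1(x)\ge\dots\ge\lambda_d(x).$$
The functions $\lambda_i$ are real, continuous and positively homogeneous, and $\lambda_i(-x)=-\lambda_{d+1-i}(x)$.

The homogenization is irreducible, so its discriminant in $s$ is a nonzero polynomial. Thus the $\lambda_i(v)$ are distinct for a dense set of $v$. If $p(x)=0$, then $\lambda_i(x)=1$ for some $i$, and $x$ is a limit of points $v/\lambda_i(v)\in V(p)$. Theorem 3.1 now shows that $p$ has no zero in the open half-space $H=\{\ell_y<0\}$.

Since $\ell_y(0)>0$, we have $y^T\nabla p(y)<0$. So $ty\in H$ for $t>1$, and $p(ty)$ has a simple root at $t=1$, where it becomes negative. Therefore $p<0$ on $H$. If $d=2$, the quadratic part of $p$ is then nonpositive on a half-space of directions, hence everywhere, and $p$ is concave.

Suppose that $d\ge3$. As $p(ty)>0$ for $0\le t<1$, we have $\lambda_1(y)=1>\lambda_2(y)$. The function $\lambda_2$ never equals $1$ on the connected set $H$, so $\lambda_2<1$ there. Let $w\perp\nabla p(y)$. Then $2y+tw\in H$ for all $t$, and letting $t\to\pm\infty$ gives $\lambda_2(\pm w)\le0$. Consequently
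$$0\le\lambda_{d-1}(w)\le\lambda_2(w)\le0.$$
Thus the leading form $(-1)^d\prod_i\lambda_i$ of $p$ vanishes on $\nabla p(y)^\perp$.

The same holds at all points of $V(p)$ near $y$. A nonzero form has finitely many linear factors, so the normal direction is constant near $y$. Then $\ell_y$ vanishes on an open subset of $V(p)$, and $p$ divides $\ell_y$. This contradicts $d\ge3$.

(ii) Only necessity needs proof. Let $\Delta$ be the squarefree part of $\det F$. Its singular zeros have dimension at most $n-2$, so they are nowhere dense in $\partial K$. Near any other boundary point, $\{\Delta=0\}$ has two connected sides, one inside $K$ and one outside. Hence regular boundary points are dense in $\partial K$.

Their normalized equations $p_1,\dots,p_q$ are factors of $\det F$, and they are concave quadratics by (i). The convex set $K'=\{x:p_j(x)\ge0,\ j=1,\dots,q\}$ contains $K$. If $x\in K'\setminus K$, then the segment $[0,x)$ lies in $\operatorname{int}K'$ and meets $\partial K$. So $\operatorname{int}K'$ contains a regular boundary point of $K$. Some $p_j$ changes sign there, which is impossible. Thus $K'=K$. $\square$

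**Corollary 3.1. (Exact Reformulations)** *Let the feasible set $K$ of $(P)$ be nonempty. Then $(P)$ has an exact reformulation $(Q)$ if and only if $K$ is defined by finitely many convex quadratic inequalities.*

*Proof.* Exactness says that the closed convex function $\varphi$ has the same Fenchel conjugate as the closed proper convex function that equals $f$ on $K$ and $+\infty$ elsewhere. The two functions are therefore equal. Hence $K=\operatorname{dom}\varphi$ has a convex polynomial lift, and Theorem 3.2 applies. The converse is immediate. $\square$

**Corollary 3.2. (Fractional Objectives)** *Let $f$ be a polynomial, and let $a$ be a nonconstant affine function that does not divide $f$. Then no problem $(Q)$ has value function $f/a$ on a nonempty open subset of $\{a>0\}$.*

*Proof.* Otherwise the epigraph of $\varphi$ has a regular boundary point with equation $ta(x)-f(x)$. By Theorem 3.1, $f/a$ has an affine minorant on all of $\{a\ne0\}$. But $f/a$ is unbounded below near a point where $a=0$ and $f\ne0$. $\square$

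## 4 Construction of Convex Quadratic Lifts

In this section we turn strict support of the real locus into a lift. The idea of writing a tangent function as a positive definite quadratic form in differences comes from Helton and Nie [8] and Scheiderer [15]. The passage from such identities to lifts is in the spirit of [6]. For a convex quadratic lift we need more: the matrix of the form must depend only on the point of tangency. Step 2 below achieves this.

Let $n\ge2$, let $p$ be irreducible, put $V=V(p)$, and let $M\subset V$ be nonempty and compact. Let $\mathcal O$ be the ring of fractions $a/b$ modulo $p$ in which $b$ has no zero on $M$. Each element of $\mathcal O$ is defined near $M$ and on a dense open subset of $V$. Inequalities "on $V$" are understood on such a subset. An element without zeros on $M$ is a unit.

**Lemma 4.1.** *Let $H$ be a symmetric matrix over $\mathcal O$ that is positive semidefinite on $V$ and positive definite on $M$. Then $H=E^TE$ for a rectangular matrix $E$ over $\mathcal O$.*

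*Proof.* The leading principal minors of $H$ are units, so symmetric Gaussian elimination reduces the claim to a scalar $a/b$. The polynomial $h=ab\|\nabla p\|^2$ is nonnegative at all real zeros of $p$ and positive on $M$. In Lemma 2.2, $s_1$ is then positive on $M$. Hence
$$h=\frac{s_1(h^{2j}+s_2)}{s_1^2}\qquad\text{and}\qquad\frac ab=\frac{h\,\|\nabla p\|^2}{(b\,\|\nabla p\|^2)^2}$$
are sums of squares in $\mathcal O$. $\square$

**Theorem 4.1. (Quadratic Lifts from Strict Support)** *Let $\rho:V\to\mathbb R^n$ be a rational map whose denominators have no zero on $V$. Let $h_y$, $y\in M$, be affine functions that depend continuously on $y$. Suppose that, for some $c>0$,*
$$h_y(\rho(y))=0,\qquad h_y(\rho(x))\ge c\,(1+\|\rho(x)\|)\min\{1,\|x-y\|^2\}\qquad(x\in V,\ y\in M).\tag{4.1}$$
*Then there is a set $K_0$ with a convex quadratic lift such that*
$$\rho(M)\subset K_0\subset\bigcap_{y\in M}\{h_y\ge0\}.$$
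*If $\rho$ is bounded on $V$, then $K_0$ can be chosen as an affine image of a finite intersection of ellipsoids.*

*Proof.* Let $\mathcal B\subset\mathcal O$ be the subring of elements bounded on $V$. Choose $e\in\mathbb R^n$ with $p(e)\ne0$, and use the inverted coordinates
$$z=\frac{x-e}{\|x-e\|^2}\in\mathcal B^n,\qquad\delta=\delta_y=z-z(y).$$
Since $x=e+z/\|z\|^2$, each $t\in\mathcal O$ is a quotient $a(z)/b(z)$ of polynomials, where $b$ has no zero on $z(M)$. For such a quotient,
$$b(z(y))\,\big(t-t(y)\big)=\big(a(z)-a(z(y))\big)-t\,\big(b(z)-b(z(y))\big).\tag{4.2}$$

Fix $y_0\in M$ and put $L=1+h_{y_0}(\rho)$. By (4.1) and the boundedness of $\rho$ near $y_0$, the ratio $L/(1+\|\rho\|)$ lies between two positive constants on $V$. Also $\|\delta_y(x)\|$ is at most a constant times $\min\{1,\|x-y\|\}$. Thus $1/L$ and the entries of $\rho/L$ belong to $\mathcal B$, and
$$\theta_y:=h_y(\rho)/L\ \ge\ c_1\|\delta_y\|^2\tag{4.3}$$
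for some $c_1>0$.

*Step 1: a positive definite form in $\delta$.* Let $\mathcal R$ be the ring of finite sums $\psi_y=\sum_j\gamma_j(y)b_j$, with $b_j\in\mathcal B$ and $\gamma_j$ continuous on $M$. By (4.2), $\psi_y-\psi_y(y)$ lies in the ideal of $\mathcal R$ generated by the entries of $\delta$. Apply this to $\theta$, and then to the resulting coefficients. We get
$$\theta=\gamma(y)^T\delta+\delta^TG\delta,$$
where $\gamma$ is continuous and $G$ is a symmetric matrix over $\mathcal R$.

The polynomial $\|z\|^{2\deg p}\,p(e+z/\|z\|^2)$ defines $z(V)$ near $z(M)$. Its gradient $\nu=\nu(y)$ at $z(y)$ is nonzero. Its Taylor expansion gives $\nu^T\delta=\delta^TH\delta$ for a symmetric matrix $H$ over $\mathcal R$. Since $\theta_y$ has a minimum on $V$ at $y$, the vector $\gamma(y)$ is a multiple of $\nu(y)$, with a continuous factor. We can therefore absorb the linear term and assume that $\theta=\delta^TG\delta$.

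Letting $x\to y$ in (4.3) shows that $G_y(y)$ is positive definite on $\nu(y)^\perp$. The matrix $J=\nu\nu^T-(\nu^T\delta)H$ satisfies $\delta^TJ\delta=0$ and $J_y(y)=\nu\nu^T$. Since $M$ is compact, adding a large multiple of $J$ makes $G_y(y)$ positive definite for all $y\in M$. There are then $r,c_2>0$ such that $G\succeq c_2I$ wherever $\|\delta\|\le r$.

Choose $\eta>0$ with $\eta r^2\le1/2$ and $\eta\|\delta\|^2\le1/2$ everywhere. Put $\omega=1-\eta\|\delta\|^2$ and
$$G'=\omega^NG+\eta\,\theta\,(1+\omega+\dots+\omega^{N-1})I.$$
Then $\delta^TG'\delta=\theta$. Where $\|\delta\|\le r$, we have $G'\succeq2^{-N}c_2I$. Elsewhere,
$$G'\succeq\big(\eta c_1r^2-(1-\eta r^2)^N\sup\|G\|\big)I.$$
For large $N$ there is thus an $\varepsilon>0$ with $G'_y\succeq2\varepsilon I$ on $V$ for all $y\in M$.

The matrices $G'_y-\varepsilon I$ form a compact subset of a finite-dimensional space of symmetric matrices over $\mathcal B$. In that space, the matrices that are uniformly positive definite on $V$ form an open convex set. So all $G'_y-\varepsilon I$ lie in the convex hull of finitely many such matrices $H_j$. By Lemma 4.1, $LH_j=E_j^TE_j$. Hence, for each $y\in M$, there is a vector $\mu$ in the standard simplex with
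$$h_y(\rho)=\varepsilon L\|\delta_y\|^2+\sum_j\mu_j\|E_j\delta_y\|^2.\tag{4.4}$$

*Step 2: a Gram matrix that depends only on $y$.* List the constant $1$, the entries of all $E_j$ and, if $\rho$ is bounded, the entries of $\rho$. The square of each listed function is at most a constant times $L$ on $V$. Subtracting a small positive multiple of the sum of these squares from $L$ leaves at least $L/2$. By Lemma 4.1, the remainder is a sum of squares. We obtain
$$L=\sum_it_i^2,\qquad t_i\in\mathcal O,$$
where the span $T$ of the $t_i$ contains all the listed functions.

Choose $k$ so that each $t_i$ is a quotient as in (4.2), with numerator and denominator of degree at most $2k+1$. Put
$$R=(1+\|z\|^2)^k,\qquad U=\operatorname{span}\{tz^\alpha/R:t\in T,\ |\alpha|\le2k+1\}.$$
The space $U$ contains $T$ and all $z_lT$. Let $U_y=\{u\in U:u(y)=0\}$. We claim that $U_y$ is spanned by the functions
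$$t_i\,z^\alpha\,(z_l-z_l(y))/R,\qquad|\alpha|\le2k,\quad1\le l\le n.\tag{4.5}$$

Let $U_y'\subset U_y$ be their span. It contains $t\,a(z)/R$ for every $t\in T$ and every polynomial $a$ of degree at most $2k+1$ that vanishes at $z(y)$. Hence $U=U_y'+T/R$. Since $1\in T$, formula (4.2) gives $(t_i-t_i(y))/R\in U_y'$. So $U$ is spanned by $U'_y$ and $1/R$. As $U_y\ne U$, the claim follows.

We have $R^2=\sum_{|\alpha|\le2k}c_\alpha z^{2\alpha}$ with all $c_\alpha>0$. Thus $L\|\delta_y\|^2$ is a combination of the squares of all the functions (4.5), with positive constant coefficients. The entries of $E_j\delta_y$ also lie in $U_y$.

Let $1,u_1,\dots,u_s$ be a basis of $U$, so that the entries of $u-u(y)$ form a basis of $U_y$. Expanding in this basis writes the right-hand side of (4.4) with a Gram matrix that is continuous in $(y,\mu)$. It is positive definite because the functions (4.5) span $U_y$. Therefore
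$$h_y(\rho)=(u-u(y))^T\,\Gamma_y\,(u-u(y)),\tag{4.6}$$
where the real matrices $\Gamma_y$ lie in a compact set of positive definite matrices.

*Step 3: the lift.* Let $U^+=U+\operatorname{span}\{\rho_1,\dots,\rho_n\}$. By (4.6), every $\Gamma_y$ lies in the linear space of symmetric matrices $\Gamma$ with $u^T\Gamma u\in U^+$. Choose positive definite matrices $\Gamma^1,\dots,\Gamma^q$ in this space whose convex hull contains all $\Gamma_y$.

Extend $(1,u)$ to a basis $(1,u,u')$ of $U^+$. There are affine maps $a_j$ and $\pi$ with $u^T\Gamma^ju=a_j(u,u')$ and $\rho=\pi(u,u')$. In new variables $(\xi,\xi')$, define
$$g_j(\xi,\xi')=\xi^T\Gamma^j\xi-a_j(\xi,\xi'),\qquad K_0=\pi\big(\{g_1\le0,\dots,g_q\le0\}\big).$$
All $g_j$ vanish at $(u(y),u'(y))$, so $\rho(M)\subset K_0$. If $\Gamma_y=\sum_j\lambda_j\Gamma^j$ with $\lambda_j\ge0$, then
$$h_y(\pi(\xi,\xi'))+\sum_j\lambda_jg_j(\xi,\xi')=(\xi-u(y))^T\Gamma_y(\xi-u(y)).$$
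Indeed, the difference of the two sides is affine, it vanishes on substituting $(u,u')$, and $1,u,u'$ are linearly independent. Hence $h_y\ge0$ on $K_0$.

If $\rho$ is bounded, then $U^+=U$ and there is no variable $\xi'$. Each $g_j$ is then strictly convex and has more than one zero, so $\{g_j\le0\}$ is an ellipsoid. $\square$

When $K_0$ has interior, $\pi$ is surjective and becomes a coordinate projection after an affine change of variables. For bounded $\rho$ we then have an ellipsoidal lift.

Our first application is to the polar $K^\circ=\{a:a^Tx\le1\text{ for all }x\in K\}$ of a spectrahedron. For a monic symmetric pencil, this is the section at height one of the cone $D$ in [10]. The inclusion $\rho(V)\subset K^\circ$ in the proof is familiar from Kippenhahn's theorem and its extension [11].

**Corollary 4.1. (Polars of Smooth Spectrahedra)** *Let $n\ge2$, let $F_0=I$, and let $F_1,\dots,F_n$ be real symmetric or complex Hermitian. Suppose that $K=\{x:F(x)\succeq0\}$ is compact and that $F(y)$ has corank one for every $y\in\partial K$. Then $K^\circ$ has an ellipsoidal lift, whereas $K$ has a convex polynomial lift only if it is an ellipsoid.*

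*Proof.* For $y\in\partial K$, the polynomial $\det F(ty)$ has a simple root at $t=1$, and $K$ coincides with $\{\det F\ge0\}$ near $y$. So all boundary points are regular, with one equation $p$ that divides $\det F$. A Hermitian pencil also defines a real spectrahedron, so the assertion about $K$ follows from Theorem 3.2(i).

The rank of $F$ is locally constant on a dense open subset of $V=V(p)$. There we can locally choose a smooth unit vector $v(x)\in\ker F(x)$. Differentiating $F(x)v(x)=0$ gives $v^*\hat F(w)v=0$ for all tangent vectors $w$. By taking limits, every $x\in V$ has a unit vector $v\in\ker F(x)$ with this property.

The affine function $v^*F(\cdot)v$ equals $1$ at the origin and vanishes on the tangent hyperplane at $x$. Hence $x^T\nabla p(x)\ne0$, and for all $y\in\mathbb R^n$,
$$v^*F(y)v=1-\rho(x)^Ty,\qquad\text{where}\quad\rho(x)=\frac{\nabla p(x)}{x^T\nabla p(x)}.$$
In particular $\rho(V)\subset K^\circ$, so $\rho$ is bounded.

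There are no $y\in\partial K$ and unit vectors $v,w$ with $F(y)v=\hat F(w)v=0$. Otherwise $F(y+tw)$ would annihilate $v$ for all $t$ and be positive definite on $v^\perp$ at $t=0$. At the largest feasible $t$, it would have corank at least two. By compactness, $\max\{\|F(y)v\|,\|\hat F(w)v\|\}\ge\eta$ for some $\eta>0$, all $y\in\partial K$ and all unit vectors $v,w$.

If $F(x)v=0$, then $F(y)v=\hat F(y-x)v$, and so $\|F(y)v\|\ge\eta\min\{1,\|x-y\|\}$. Also $v^*F(y)v\ge\|F(y)v\|^2/\|F(y)\|$. Thus (4.1) holds with $M=\partial K$ and $h_y(a)=1-a^Ty$. Theorem 4.1 gives $\rho(\partial K)\subset K_0\subset K^\circ$. Since $\partial K$ is smooth, $\rho(\partial K)=\partial K^\circ$. Hence $K_0=K^\circ$. $\square$

## 5 Characterizations of Sets with Convex Polynomial Lifts

In this section we prove converses of Theorem 3.1. We begin by showing that positive curvature makes the support condition strict.

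**Lemma 5.1.** *Let $N\subset V(p)$ be open, and suppose that $\ell_y\ge0$ on $V(p)$ for all $y\in N$. Let $M\subset N$ be compact, with positive curvature at each point. Then (4.1) holds for $\rho(x)=x$ and $h_y=\ell_y$.*

*Proof.* For $x\in V(p)$ and $y\in M$ close together, Taylor's formula gives
$$\ell_y(x)=-\tfrac12(x-y)^T\nabla^2p(y)(x-y)+O(\|x-y\|^3).$$
Limits of the unit secant directions are tangent vectors. By compactness, there are $r,c>0$ such that $\ell_y(x)\ge c\|x-y\|^2$ whenever $\|x-y\|\le r$.

The closed convex set $C=\bigcap_{y\in N}\{\ell_y\ge0\}$ contains $V(p)$. Suppose that $x\in C$, $y\in M$ and $\ell_y(x)=0$. The function $y'\mapsto\ell_{y'}(x)$ on $N$ has a minimum at $y$. Its derivative in the tangent direction $x-y$ is $(x-y)^T\nabla^2p(y)(x-y)$, which must vanish. So $x=y$.

By compactness, there is $c'>0$ with $\ell_y(x)\ge c'$ whenever $x\in C$, $y\in M$ and $\|x-y\|=r$. Convexity of $C$ gives $\ell_y(x)\ge c'\|x-y\|/r$ for $x\in C$ with $\|x-y\|\ge r$. Since $M$ is bounded, the two estimates imply (4.1). $\square$

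We say that $\{p\ge0\}$ has a *local lift* of a given type at $y$ if it coincides near $y$ with a set that has a lift of that type. The next theorem needs no curvature assumption.

**Theorem 5.1. (Characterization at Generic Points)** *Let $p$ be irreducible, and let $N\subset V(p)$ be nonempty and open. The following are equivalent.*

(i) *The set $\{p\ge0\}$ has a local convex polynomial lift at each point of a dense subset of $N$.*

(ii) *For all $y\in N$, we have $\ell_y\ge0$ on $V(p)$.*

(iii) *The set $\{p\ge0\}$ has a local convex quadratic lift at each point of a dense open subset of $N$, and this subset includes all points of $N$ with positive curvature.*

*Proof.* [(i) ⇒ (ii)] This follows from Theorem 3.1 and continuity.

[(ii) ⇒ (iii)] We use induction on $n$. If $n=1$, then $p$ is affine and the claim is clear. Let $n\ge2$. In suitable local coordinates, $N$ is the graph of a function $\psi$, and $\{p\ge0\}$ is its epigraph. By (ii), $\psi$ is convex.

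Let $y\in N$ have positive curvature. Choose the coordinates so that $y=0$, $\psi(0)=0$ and $\nabla\psi(0)=0$. Let $M$ be the graph over a small closed ball. Lemma 5.1 and Theorem 4.1 give a set $K_0$ that contains $M$ and lies above the graph over this ball. It also contains $\operatorname{conv}M$, which includes all points above the graph up to some positive height. Hence $K_0$ coincides with $\{p\ge0\}$ near $y$.

If the points of positive curvature are dense in $N$, we are done. Otherwise, in some chart, $\nabla\psi$ has constant rank less than $n-1$ on a ball. Two distinct points of the ball then have the same gradient, and the convex function $\psi$ is affine between them. So $V(p)$ contains a segment, and hence all but finitely many points of a line. Let $w$ be its direction.

By (ii), every $\ell_y$ with $y\in N$ is bounded below on this line. Thus $w^T\nabla p$ vanishes on $N$. It is a multiple of $p$ of smaller degree, so it is zero. Hence $p$ depends on only $n-1$ linear coordinates, no point has positive curvature, and the induction hypothesis applies.

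[(iii) ⇒ (i)] This is immediate. $\square$

**Theorem 5.2. (Characterization for Positively Curved Bodies)** *Let $K\subset\mathbb R^n$, $n\ge2$, be a compact convex set with nonempty interior. Suppose that every boundary point is regular, with equation $p$, and has positive curvature. The following are equivalent.*

(i) *$K$ has a convex polynomial lift.*

(ii) *$K$ has an SOS-convex lift.*

(iii) *$K$ is a projection of a finite intersection of ellipsoids.*

(iv) *$V(p)\subset K$.*

*In particular, all four statements hold if $K=\{p\ge0\}$.*

*Proof.* The implications (iii) ⇒ (ii) ⇒ (i) are immediate. Note that $K=\bigcap_{y\in\partial K}\{\ell_y\ge0\}$.

[(i) ⇒ (iv)] Apply Theorem 3.1 at every boundary point.

[(iv) ⇒ (iii)] The set $\partial K$ is compact and open in $V(p)$, so Lemma 5.1 applies with $M=N=\partial K$. The identity map is bounded on $V(p)$. Theorem 4.1 gives an affine image $K_0$ of a finite intersection of ellipsoids with $\partial K\subset K_0\subset K$. By convexity, $K_0=K$. $\square$

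**Example 5.1. (Two Ovals of One Curve)** For small $\varepsilon\ne0$, the real zeros of
$$p=(x_1^2+x_2^2-1)(x_1^2+x_2^2-4)+\varepsilon x_1$$
form two nested, nonsingular ovals with nonvanishing curvature. As a polynomial in $x_1$ and $x_1^2+x_2^2$, $p$ has degree one in $x_1$ with constant leading coefficient. So it is irreducible in $\mathbb R[x_1,x_2^2]$. A proper factorization in $\mathbb R[x_1,x_2]$ would therefore have the form $\pm g(x_1,x_2)g(x_1,-x_2)$. This is impossible, because $p(x_1,0)$ has simple roots.

By Theorem 5.2, the body bounded by the inner oval has no convex polynomial lift, although it is arbitrarily close to a disc. The body bounded by the outer oval has an ellipsoidal lift. It cannot be defined by convex polynomials without auxiliary variables. Indeed, a convex polynomial that vanishes on an arc of its boundary is a multiple of $p$. It has four zeros on every line through the origin, so it is identically zero.

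The construction also applies to objectives that are convex but not SOS-convex.

**Corollary 5.1. (Convex Objectives)** *Let $K$ be a nonempty compact set with a convex quadratic lift, and let $f$ be a convex polynomial with $\nabla^2f\succ0$ on $K$. Then $\{(x,t):x\in K,\ f(x)\le t\}$ has a convex quadratic lift.*

*Proof.* Take $p=t-f(x)$ and $N=V(p)$, and let $M$ be the graph of $f$ over $K$. Let $K_0$ be given by Lemma 5.1 and Theorem 4.1. The set in question equals $\big(K_0+(\{0\}\times\mathbb R_+)\big)\cap(K\times\mathbb R)$. $\square$

**Remark 5.1. (Role of Positive Curvature)** The curvature assumption cannot be removed from Theorem 5.2. The body $\{x_1^6+x_2^6\le1\}$ has regular boundary and satisfies (i), (ii) and (iv). The Appendix shows that it has no convex quadratic lift.

## 6 Appendix: A Smooth SOS-Convex Set without a Convex Quadratic Lift

The obstruction here is that the order of contact, six, is not a power of two. Powers of two also govern the error bounds for convex quadratic systems in [16].

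Suppose that $\{x_1^6+x_2^6\le1\}$ is an affine image of $G=\{\xi:g_i(\xi)\le0\text{ for all }i\}$, where each $g_i$ is the sum of $\|A_i\xi\|^2$ and an affine function. Restrict to the affine hull of $G$, and discard the $g_i$ that vanish identically there. The others are negative in the interior of $G$, so the Slater condition holds.

Let $\psi(s)=-(1-s^6)^{1/6}$. For small $s>0$, the function $x_2-\psi(s)-\psi'(s)(x_1-s)$ has minimum zero over $G$. Choose a minimizer $\xi(s)$ over $(s,\psi(s))$ and Lagrange multipliers $\mu_i(s)\ge0$, all semialgebraic in $s$. The Lagrangian is quadratic and has minimum zero at $\xi(s)$. So it equals $\sum_i\mu_i(s)\|A_i(\xi-\xi(s))\|^2$.

On a small interval $(0,\varepsilon)$, each $\mu_i$ is either identically zero or positive. In the second case, $g_i(\xi(\cdot))$ vanishes on the interval. Evaluating the Lagrangian at $\xi(s')$ gives
$$\psi(s')-\psi(s)-\psi'(s)(s'-s)=\sum_j\lambda_j(s)\big(\phi_j(s')-\phi_j(s)\big)^2,\qquad0<s,s'<\varepsilon,$$
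with semialgebraic functions $\lambda_j>0$ and nonconstant semialgebraic functions $\phi_j$.

Let $\alpha_js^{k_j}$, with $k_j\ne0$, be the first nonconstant term of the Puiseux series of $\phi_j$ at zero. For fixed $t>0$,
$$\phi_j(ts)-\phi_j(s)=\alpha_js^{k_j}\big(t^{k_j}-1+o(1)\big).$$
Put $s'=ts$, multiply by $6s^{-6}$ and let $s\to0$. The choice $t=2$ shows that each coefficient $6\lambda_j(s)\alpha_j^2s^{2k_j-6}$ is bounded. Being semialgebraic, it converges. Hence
$$t^6-6t+5=\sum_{k\ne0}c_k(t^k-1)^2\qquad(t>0),$$
where the sum runs over finitely many rational $k$.

Define a linear functional on the span of the rational powers of $t$ by sending $t^k$ to $k$ if $k\in\{2^j:j\in\mathbb Z\}$, and to $0$ otherwise. It annihilates every $(t^k-1)^2=t^{2k}-2t^k+1$, but it sends the left-hand side to $-6$. This is a contradiction. $\square$

## References

[1] G. Averkov, Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization, *SIAM J. Appl. Algebra Geom.*, **3** (2019), 128–151.

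[2] E. G. Belousov and D. Klatte, A Frank–Wolfe type theorem for convex polynomial programs, *Comput. Optim. Appl.*, **22** (2002), 37–48.

[3] A. Ben-Tal and A. Nemirovski, *Lectures on Modern Convex Optimization*, SIAM, Philadelphia, 2001.

[4] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[5] H. Fawzi, On representing the positive semidefinite cone using the second-order cone, *Math. Program.*, **175** (2019), 109–118.

[6] J. Gouveia, P. A. Parrilo and R. R. Thomas, Lifts of convex sets and cone factorizations, *Math. Oper. Res.*, **38** (2013), 248–264.

[7] J. W. Helton and J. Nie, Sufficient and necessary conditions for semidefinite representability of convex hulls and sets, *SIAM J. Optim.*, **20** (2009), 759–791.

[8] J. W. Helton and J. Nie, Semidefinite representation of convex sets, *Math. Program.*, **122** (2010), 21–64.

[9] J. W. Helton and V. Vinnikov, Linear matrix inequality representation of sets, *Comm. Pure Appl. Math.*, **60** (2007), 654–674.

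[10] V. Jeyakumar and G. Li, Exact SDP relaxations for classes of nonlinear semidefinite programming problems, *Oper. Res. Lett.*, **40** (2012), 529–536.

[11] D. Plaumann, R. Sinn and S. Weis, Kippenhahn's theorem for joint numerical ranges and quantum states, *SIAM J. Appl. Algebra Geom.*, **5** (2021), 86–113.

[12] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

[13] J. Saunderson, Limitations on the expressive power of convex cones without long chains of faces, *SIAM J. Optim.*, **30** (2020), 1033–1047.

[14] C. Scheiderer, Second-order cone representation for convex sets in the plane, *SIAM J. Appl. Algebra Geom.*, **5** (2021), 114–139.

[15] C. Scheiderer, Smooth hyperbolicity cones are second-order cone representable, arXiv:2509.17121 (2025).

[16] T. Wang and J.-S. Pang, Global error bounds for convex quadratic inequality systems, *Optimization*, **31** (1994), 1–12.
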